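# Accommodation tests for Duhem hysteresis operators with and without butterfly loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what periodic inputs with at most $n$ peaks per period reveal about the accommodation of a Duhem operator. We consider scalar operators with uniformly bounded first and second derivatives, a nondegenerate anhysteresis curve, and an attracting strip around that curve. Suppose that all closed orbits with at most $n$ peaks attract at a fixed positive rate per unit of input travel. For large $n$, we prove that every periodic input of amplitude up to $c\log n$ then has a unique, globally attracting closed orbit. If the operator has no butterfly loop, this holds up to amplitude $cn$. Two families of examples show that both orders are optimal.

## I. INTRODUCTION

When a hysteretic element is driven periodically, its input-output phase plot often settles on a closed orbit that does not depend on the initial state. This behavior is called accommodation. For the Duhem model [1], [2], in which the output $y$ follows a slope $f_1(u,y)$ while the input $u$ rises and a slope $f_2(u,y)$ while it falls, sufficient conditions were obtained in the semilinear case [3] and for Babuška's model [4].

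Vasquez-Beltran, Jayawardhana and Peletier [5] treat general slopes with an anhysteresis curve. They prove convergence under Babuška's conditions, which for smooth slopes read
$$\partial_yf_1\le0\le\partial_yf_2,\tag{1}$$
and uniqueness of the closed orbit under strict monotonicity. They also construct operators with butterfly loops, whose ascending and descending branches cross. Their inputs are simple, with one peak per period. Inputs with two peaks are studied for the Dahl and LuGre models in [6].

In this paper we determine how far the conclusion of [5] carries over to other inputs when (1) is not assumed. We assume instead that all closed orbits with at most $n$ peaks attract at a fixed rate, and we call this the $n$-peak test. Related work shows that global exponential stability does not imply entrainment [7], and that stability of real switched linear systems under all relaxed periodic switching laws implies uniform exponential stability exactly in dimensions up to three [8], [9]. These results put no bound on the number of switchings. We know of no earlier bound, upper or lower, on the number of peaks needed to certify accommodation.

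Our first contribution, in Section III, concerns the class $\mathcal D_M$ of Section II. We show that a test with $e^{C\ell}$ peaks certifies accommodation for all periodic inputs of amplitude at most $\ell$, where $\ell\ge1$. If there is no butterfly loop, $C\ell$ peaks suffice. The reduction to a Jordan curve used there follows an idea of Artstein and Bright [10]. Our replacement of short trajectories by three arcs is in the spirit of the switching bounds of planar time-optimal control [11].

Our second contribution, in Section IV, is a pair of constructions showing that the exponential and the linear order are both necessary. The examples satisfy $\partial_yf_2\ge1$ and $\partial_y(f_2-f_1)=4$, so they retain strict forms of one inequality in (1) and of the sum of the two. They accommodate every input with at most $n$ peaks, yet have at least three closed orbits for another input.

## II. PRELIMINARIES

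**Notation.** We fix $M\ge1$ and $0<\lambda<1$. The letters $c,C$ denote positive constants that depend only on $M,\lambda$ and may change between occurrences. The same convention applies to $O(\cdot)$. Subscripts $x,y$ denote partial derivatives.

For an absolutely continuous input $u$, the Duhem operator is defined by
$$\dot y=\begin{cases}f_1(u,y)\dot u,&\dot u\ge0,\\ f_2(u,y)\dot u,&\dot u<0.\end{cases}$$
With $g=(f_1+f_2)/2$ and $h=(f_2-f_1)/2$, this becomes $\dot y=g\dot u-h|\dot u|$.

We measure the output from the anhysteresis curve $\{f_1=f_2\}$, which thus becomes the *axis* $y=0$. The class $\mathcal D_M$ consists of the operators with $f_1,f_2\in C^2(\mathbb R^2)$ such that:

- **(A1)** $y\,h(u,y)\ge y^2$ everywhere.
- **(A2)** The functions $f_i(u,0)$ and all first and second partial derivatives of $f_i$ are bounded by $M$ in absolute value.
- **(A3)** $yf_1<0<yf_2$ whenever $|y|\ge M$.

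Condition (A1) is a quantitative form of the sign that (1) imposes on $h$. The Dahl model $f_1=1-y$, $f_2=1+y$ belongs to $\mathcal D_2$. All operators below belong to $\mathcal D_M$, and we write $\sigma(u)=f_1(u,0)=f_2(u,0)$.

### A. The n-peak test

Periodic inputs are nonconstant and come with a specified period $T$. Their *amplitude* is $\max u-\min u$, and their *length* is $L=\int_0^T|\dot u|\,dt$. An input has *at most $n$ peaks* if the circle $\mathbb R/T\mathbb Z$ can be divided into $n$ nondecreasing and $n$ nonincreasing arcs.

The period map $P:y(0)\mapsto y(T)$ is increasing and $C^1$. A fixed point $y_0$ defines a *closed orbit*, with *exponent* $E=\log P'(y_0)$. The operator *accommodates* $u$ if $P$ has a globally attracting fixed point.

By (A3), $P(y)<y$ for $y\ge M$ and $P(y)>y$ for $y\le-M$. Hence every sequence of iterates converges to a fixed point. If all fixed points satisfy $P'<1$, then $P(y)-y$ has only downward crossings, and so has exactly one zero. Therefore failure of accommodation yields a closed orbit with $E\ge0$.

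An operator **passes the $n$-peak test** if every closed orbit of every periodic input with at most $n$ peaks satisfies
$$E\le-\lambda L.\tag{2}$$
Such an operator accommodates all these inputs.

A *butterfly loop* is a one-peak closed orbit whose ascending branch lies strictly above its descending branch at one input value and strictly below it at another.

### B. Relaxed trajectories

We use the standard relaxation of control theory [12]. A *relaxed trajectory* of length $L$ is an absolutely continuous curve $(u,y):[0,L]\to\mathbb R\times[-M,M]$ satisfying
$$|\dot u|\le1,\qquad \dot y=g\dot u-h=\tfrac{1+\dot u}{2}f_1-\tfrac{1-\dot u}{2}f_2.\tag{3}$$
The strip is forward invariant by (A3), and $|\dot y|\le C$ in it. The exponent of the trajectory is
$$E=\log\frac{\partial y(L)}{\partial y(0)}=\int_0^L(g_y\dot u-h_y)\,dt.\tag{4}$$

A trajectory is *ordinary* if $|\dot u|=1$ almost everywhere. By rate independence, these are the Duhem trajectories in the strip, parameterized by input travel. A *cycle* is a closed relaxed trajectory with $L>0$, so ordinary cycles are closed orbits. Intervals with $\dot u=1,-1,0$ are called *ascents*, *descents* and *rests*. A rest represents the limit of small, fast input oscillations.

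**Lemma 2.1.** *a) If two relaxed trajectories of length $L$ satisfy $\|u-\tilde u\|_\infty+|y(0)-\tilde y(0)|\le\delta$, then*
$$\|y-\tilde y\|_\infty+|E-\tilde E|\le Ce^{CL}\delta.$$
*b) Every 1-Lipschitz $u$ on $[0,L]$ is within $L/n$ of an input on $[0,L]$ with the same endpoints that consists of at most $n$ ascents and $n$ descents.*

*Proof.* For $\phi\in\{g,g_y\}$, the function $t\mapsto\phi(u(t),y(t))$ is bounded by $C$ and is $C$-Lipschitz. Integration by parts gives
$$\Big|\int_0^t\phi(u,y)(\dot u-\dot{\tilde u})\Big|\le C(1+L)\delta.$$
Thus $|y-\tilde y|(t)\le C(1+L)\delta+C\int_0^t|y-\tilde y|$. Gronwall's inequality and (4) prove a).

For b), divide $[0,L]$ into $n$ equal intervals. On each, ascend and then descend so as to match the endpoint values of $u$. ∎

Given a base point $u_0$, let $\xi_i(u,y)$ be the value at $u_0$ of the solution of $dy/du=f_i$ through $(u,y)$. Then
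$$\partial_u\xi_i=-f_i\,\partial_y\xi_i,\qquad e^{-M|u-u_0|}\le\partial_y\xi_i\le e^{M|u-u_0|}.\tag{5}$$
Along a relaxed trajectory,
$$\dot\xi_1=-(1-\dot u)\,h\,\partial_y\xi_1,\qquad \dot\xi_2=-(1+\dot u)\,h\,\partial_y\xi_2.\tag{6}$$
In particular, *every cycle meets the axis*. Otherwise $h$ would have a strict sign along it, and $\xi_1$ could not return to its initial value, since $\int(1-\dot u)\,dt=L>0$.

## III. THE ACCOMMODATION PROPERTY CERTIFIED BY n PEAKS

We first show that a failure of accommodation is witnessed by a short cycle. We then convert this cycle into a closed orbit with few peaks that violates (2).

### A. General operators

**Lemma 3.1.** *If some periodic input of amplitude at most $\ell$ is not accommodated, there is a cycle with $E\ge0$ and $L\le C\ell$.*

*Proof.* Let $I$ be the range of the input and put $Q=I\times[-M,M]$. There is a cycle in $Q$ with $E\ge0$. Conditions (A1) and (A2) give
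$$h_y(u,0)\ge1,\qquad h_y(u,y)\ge1-M|y|.\tag{7}$$

Any cycle stays within $CL$ of a point of the axis. Freezing the coefficients of (4) at that point and using $\int\dot u\,dt=0$ gives $E\le-L+CL^2$. Thus cycles with $E\ge0$ have $L\ge c$.

Among the cycles in $Q$ with $E\ge0$ there is consequently a shortest one. To obtain it, extend a minimizing sequence periodically and apply the Arzelà–Ascoli theorem and Lemma 2.1 a). This cycle is a Jordan curve. Indeed, a self-intersection would split it into two shorter cycles whose exponents sum to $E$, and one of these exponents would be nonnegative.

Green's formula for a rectifiable Jordan curve with interior $\Omega$ states that $|\oint\phi\,du|=|\iint_\Omega\phi_y|$ for $\phi\in C^1(\mathbb R^2)$ [13, Ch. 10]. Here $\Omega\subset Q$ has area at most $2M\ell$. Taking $\phi=yg$ and using $\int y\dot y\,dt=0$, we get
$$\int y^2\,dt\le\int yh\,dt=\oint yg\,du\le C\ell.$$
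Taking $\phi=g_y$, and using (7) and the Cauchy–Schwarz inequality, we get
$$0\le E\le C\ell-L+M\int|y|\,dt\le C\ell-L+C\sqrt{L\ell}.$$
Hence $L\le C\ell$. ∎

**Proposition 3.2.** *There is $C$ such that, for $\ell\ge1$ and $n\ge e^{C\ell}$, every operator in $\mathcal D_M$ that passes the $n$-peak test accommodates all periodic inputs of amplitude at most $\ell$.*

*Proof.* Suppose not, and take the cycle of Lemma 3.1. Traversing it several times if necessary, we may assume that $2/\lambda\le L\le C\ell$. Start it on the axis.

We have $0\le E\le2ML$. A rest on the axis leaves the point fixed and, by (7), lowers the exponent at rate at least one. Appending a suitable rest gives a cycle with
$$y(0)=0,\qquad E=-1,\qquad 2/\lambda\le L\le C\ell.$$

Let $K=Ce^{CL}\ge1$ be the factor in Lemma 2.1 a), and put $r=1/(4K)$. If the constant in the statement is large enough, then $n\ge12K^2L$. Lemma 2.1 b) gives a periodic input of length $L$, with at most $n$ peaks, within $r/(3K)$ of $u$. Its period map satisfies
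$$|\tilde P(0)|\le r/3,\qquad |\log\tilde P'(y)+1|\le\tfrac12\quad\text{for }|y|\le r.$$
Since $e^{-1/2}<2/3$, it maps $[-r,r]$ into itself. It therefore has a fixed point with exponent at least $-3/2>-\lambda L$, contradicting (2). ∎

### B. Operators without butterfly loops

The exponential loss above comes from the propagation of approximation errors. Without butterfly loops, we can avoid it by matching the endpoints of short pieces exactly.

We use two reflections, both of which preserve $\mathcal D_M$ and the form of (3). The reflection $y\mapsto-y$ changes the sign of $\sigma$. The reflection $(u,y)\mapsto(-u,-y)$ interchanges ascents and descents and replaces $\sigma(u)$ by $\sigma(-u)$.

**Lemma 3.3.** *If $\sigma$ takes both signs, there is a butterfly loop. If $\sigma>0$ everywhere, there is none.*

*Proof.* Let $y_i(u)$ solve $y_i'=f_i(u,y_i)$. The difference $d=y_2-y_1$ satisfies
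$$d'=q(u)\,d+2h(u,y_1)\tag{8}$$
for a continuous function $q$.

If $\sigma>0$, then $y_1$ has at most one zero. Rolle's theorem applied to $d\,e^{-\int q}$ shows that $d$ has at most two zeros, whereas a butterfly loop requires three.

If $\sigma$ takes both signs, then $\xi_1(u,0)$ is not monotone, by (5). Thus there are $u_1<u_2<u_3$ such that its maximum or minimum on $[u_1,u_3]$ is attained at $u_2$ and at neither endpoint. Choose $y_1(u_2)=y_2(u_2)=0$. After reflecting $y$ if necessary, $y_1\ge0$ on $[u_1,u_3]$, with strict inequality at both endpoints. By (8), $d(u_1)<0<d(u_3)$.

These two inequalities persist when the common value at $u_2$ is made slightly negative. Then $d(u_2)=0$ and $d'(u_2)<0$. So $d$ changes sign at $u_2$ and has a further zero on each side of it. Between these two zeros, the graphs form a butterfly loop. ∎

**Lemma 3.4.** *Suppose that $\sigma\ge0$. The endpoints of any relaxed trajectory of length $\delta\le c$ are joined by an ordinary trajectory with at most three monotone arcs and length at most $\delta+C\delta^2$.*

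*Proof.* We first construct such an input from $u(0)$ to $u(\delta)$ whose output, started at $y(0)$, ends at or above $y(\delta)$.

Take the base point $u_0=u(0)$, and put $\xi=\xi_2$ and $B(u)=\xi_2(u,0)$. By (5), $B$ is nonincreasing and $\xi-B$ has the sign of $y$. Equation (6) becomes
$$\dot\xi=\frac{1+\dot u}{2}\,\kappa\,\big(B(u)-\xi\big),\qquad \kappa=2\,\frac hy\cdot\frac{y\,\partial_y\xi}{\xi-B},\tag{9}$$
where $\kappa$ is extended continuously to the axis.

The factor $h/y=\int_0^1h_y(u,ry)\,dr$ is at least one and is $C$-Lipschitz. The logarithm of the last factor is at most $2M|u-u_0|$ in absolute value. Hence, along all trajectories of length at most $3\delta$ from the initial point, there are bounds
$$0<\kappa_-\le\kappa\le\kappa_+,\qquad \rho:=\kappa_+/\kappa_-\le1+C\delta\le2.$$

Let $s$ be the last time at which $y\le0$, with $s=0$ if there is no such time. If $s=0$, the first two arcs are empty. Otherwise define
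$$\tau(t)=\int_0^t\frac{1+\dot u}{2}\,\kappa,\qquad \tau_*=\tau(s),\qquad a=u(s)-\tau_*/\kappa_-.$$
Since $\dot u\le(1+\dot u)/2\le\dot\tau/\kappa_-$, we have $u(t)\ge a+\tau(t)/\kappa_-$ on $[0,s]$. In particular $a\le\min\{u(0),u(s)\}$. By (9) and the monotonicity of $B$,
$$e^{\tau_*}\xi(s)\le\xi(0)+\int_0^{\tau_*}e^\tau B(a+\tau/\kappa_-)\,d\tau.\tag{10}$$

Let the new input $\tilde u$ descend from $u(0)$ to $a$ and then ascend to $u(s)$. Its length is
$$u(0)-u(s)+2\tau_*/\kappa_-\le s+(\rho-1)\big(s+u(s)-u(0)\big)\le s+2(\rho-1)s.$$
This is at most $s+C\delta^2$. It is also at most $3\delta$, so the bounds on $\kappa$ apply to the new trajectory.

During the descent, $\tilde\xi$ is constant. During the ascent, the corresponding clock satisfies $\tilde\tau\ge\kappa_-(\tilde u-a)$. Thus $B(\tilde u)\ge B(a+\tilde\tau/\kappa_-)$, and $\tilde\tau$ reaches $\tau_*$ by the end of the ascent. At that moment, (9) and (10) give $\tilde\xi\ge\xi(s)$. This inequality persists for the remainder of the ascent, because $y(s)\le0$ implies
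$$B(\tilde u)\ge B(u(s))\ge\xi(s).$$
The new trajectory therefore arrives at $u(s)$ with output at least $y(s)$.

Let the third arc run monotonically from $u(s)$ to $u(\delta)$. It has length at most $\delta-s$ and conserves one of $\xi_1,\xi_2$. Along the original trajectory, both are nonincreasing after time $s$, by (6). Hence the new final output is at least $y(\delta)$.

The reflection $(u,y)\mapsto(-u,-y)$ gives a second three-arc input, with the same length bound, whose final output is at most $y(\delta)$. Interpolate linearly between the intermediate vertices of the two inputs. The final output is continuous in these vertices, and the length is convex in them. Some interpolated input therefore has all the required properties. ∎

**Proposition 3.5.** *There is $C$ such that, for $\ell\ge1$ and $n\ge C\ell$, every operator in $\mathcal D_M$ that has no butterfly loop and passes the $n$-peak test accommodates all periodic inputs of amplitude at most $\ell$.*

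*Proof.* By Lemma 3.3 and reflection, we may assume that $\sigma\ge0$. Suppose that accommodation fails, and take the cycle of Lemma 3.1. For a small constant $\delta_0>0$, divide it into $k=\lceil L/\delta_0\rceil$ pieces of length $\delta=L/k$. Replace each piece using Lemma 3.4.

Consider a piece starting at $p=(u_0,y_0)$, whose replacement has length $\tilde\delta\le\delta+C\delta^2$. Both have the same increments of $u$ and $y$. Freezing the coefficients of (3) at $p$ and using (A1) gives
$$|y_0|\,|\delta-\tilde\delta|\le|h(p)|\,|\delta-\tilde\delta|\le C\delta^2.$$
By (4) and this estimate, the replacement changes the exponent by
$$h_y(p)(\delta-\tilde\delta)+O(\delta^2)=h_y(u_0,0)(\delta-\tilde\delta)+O(\delta^2)\ge\delta-\tilde\delta-C\delta^2.$$
The last step uses $1\le h_y(u_0,0)\le M$ and $\delta-\tilde\delta\ge-C\delta^2$.

Summing over the pieces gives $\tilde E\ge L-\tilde L-C\delta L$ and $\tilde L\le L+C\delta L$. Consequently
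$$\tilde E+\lambda\tilde L\ge(\lambda-C\delta_0)L>0$$
for sufficiently small $\delta_0$. In particular $\tilde L>0$. We have obtained a closed orbit with at most $3k\le C\ell$ peaks that violates (2). ∎

## IV. DUHEM OPERATORS THAT PASS THE TEST WITHOUT ACCOMMODATING

We now show that both propositions have the correct order. The next lemma allows us to exhibit the failure of accommodation using a relaxed cycle.

**Lemma 4.1.** *If there is a cycle of amplitude $\ell$ with $E>0$, then some periodic input with finitely many peaks and amplitude at most $\ell+1$ has at least three closed orbits.*

*Proof.* The period map of the relaxed input has a fixed point in $(-M,M)$ with derivative greater than one. Hence there are $-M<y_-<y_+<M$ with $P(y_-)<y_-$ and $P(y_+)>y_+$. By Lemma 2.1, these inequalities persist for a sufficiently close ordinary input with finitely many peaks. Its period map also satisfies $P(-M)>-M$ and $P(M)<M$, which gives three fixed points. ∎

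Both examples use $G(x)=2\tanh x-x$. This function is odd, is concave on $[0,\infty)$, and satisfies $|G'|\le1$. Moreover,
$$G(x)\ge x/2\ \text{ on }[0,1],\qquad G\ge\tfrac3{10}\ \text{ on }[\tfrac12,\tfrac32],$$
$$G<1\ \text{ on }[0,\infty),\qquad G<0\ \text{ on }[2,\infty).$$

Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a parameter $R\ge10$, define
$$\begin{gathered}f_1=\beta'(u)+F\big(u,y-\beta(u)\big),\qquad f_2=f_1+4y,\\ F(u,x)=G(x)+\theta(u-R)\psi(x).\end{gathered}\tag{11}$$
In each example, $\beta$ and $\psi$ are fixed smooth functions with the following properties:

- $|\beta|\le3$, $\beta$ is constant on $(-\infty,-2]$, and $\beta=3$ on $[4,\infty)$.
- $\psi'\ge-2$, and $\psi$ is supported in a compact interval $J\subset[-2,2]\setminus\{0\}$.

Then $h=2y$ and $\partial_yf_2\ge1$. The function $f_1+y$ and its first and second derivatives are bounded independently of $R$. Thus both families lie in $\mathcal D_{M_0}$ for an absolute constant $M_0\ge5$. We take $M=M_0$ in the next two proofs. Note that
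$$\sigma=\beta'-G(\beta).$$

In the coordinate $x=y-\beta(u)$, equations (3) and (4) become
$$\dot x=F\dot u-2(1-\dot u)(x+\beta),\qquad E=\int\big(F_x\dot u-2(1-\dot u)\big)\,dt.\tag{12}$$
In particular, $x=0$ is an ascending branch.

Put $Z=\{u\ge R,\ x\in J\}$ and $A=\|\psi'\|_\infty$. Outside $Z$ we have $|F_x|\le1$, so every cycle satisfies
$$E\le-L+A\cdot(\text{time spent in }Z).\tag{13}$$
For lower bounds, the integrand in (12) is at least $-3$ on ascents and equals $-2$ on rests. On descents it is at least $-5$ outside $Z$ and at least $-5-A$ in $Z$.

### A. First example: an operator without butterfly loops

In this example, reaching $Z$ requires a long orbit, and staying there requires many peaks.

**Proposition 4.2.** *For every $n\ge1$ there is an operator in $\mathcal D_{M_0}$ without butterfly loops that passes the $n$-peak test, but has at least three closed orbits for some periodic input of amplitude at most $Cn$.*

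*Proof.* Choose $\beta$ nondecreasing, with $\beta=-3/2$ on $(-\infty,-2]$ and $\beta(u)=u$ on $[-1,2]$. Choose $\psi$ with
$$J=[\tfrac12,\tfrac32],\qquad|\psi|\le\tfrac15,\qquad\psi(1)=0,\qquad\psi'(1)=8,$$
and set $R=6An/(1-\lambda)$.

On $[-1,2]$ we have $\beta'=1>G(\beta)$, and elsewhere $\beta'\ge0>G(\beta)$. Thus $\sigma>0$, and Lemma 3.3 excludes butterfly loops.

*The test is passed.* Consider a closed orbit with at most $n$ peaks. By (13), we may assume that it meets $Z$.

Suppose that $u\ge0$ throughout the orbit. Then $\beta\ge0$, and $\{x\le0\}$ is forward invariant by (12). The orbit meets the axis, where $x=-\beta\le0$, so it could not meet $Z$. Hence $\min u<0$ and $L\ge2R$.

For $x\in J$, ascents satisfy $\dot x=F\ge1/10$, so each ascent spends time at most $10$ in $Z$. Descents satisfy $\dot x\le-14$ in $Z$, so each spends time at most $1$ there. By (13),
$$E\le-L+11An\le-\lambda L.$$

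*An unstable cycle.* Let $x_+(u)$, for $u\le R+1$, be the ascending branch with $x_+(R+1)=1$. Since $F(u,0)=0$ and $F>0$ for $0<x\le1$, we have $0<x_+\le1$.

Continue from $u=R+1$ to $u=R+1+D$, where $D\ge1$, at the relaxed speed $\dot u=8/(8+G(1))$. By (12), $x$ remains equal to $1$. The exponent gained per unit increase of $u$ is
$$G'(1)+8-G(1)/4\ge6.$$

Now descend. The descent spends time at most $1$ in $Z$ and lies below $x_+$ at $u=R+1$. For $u\le-2$ and $x\le1$, it satisfies $\dot x=6-4x-G(x)>1$. Since $x\ge-M_0-3$, it meets the graph of $x_+$ at some $u_*\in[-M_0-6,R+1)$. Ascending from there along $x_+$ closes a cycle with
$$E\ge-3(R+1-u_*)+6D-5(R+1+D-u_*)-A\ge D-CR.$$
Thus $E>0$ for some $D=O(R)$. The amplitude is $O(n)$, and Lemma 4.1 applies. ∎

### B. Second example: a butterfly operator

We now make the branch $x=0$ tangent to the axis. To reach $Z$, an orbit must first come exponentially close to this branch. It can do so only by oscillating near the tangency.

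**Proposition 4.3.** *For every $n\ge2$ there is an operator in $\mathcal D_{M_0}$ whose closed orbits with at most $n$ peaks all satisfy $E\le-L$, but which has at least three closed orbits for some periodic input of amplitude at most $C\log n$. Its function $\sigma$ changes sign exactly once.*

*Proof.* Choose $\beta$ monotone on each side of $0$, with $\beta=3/2$ on $(-\infty,-2]$ and $\beta(u)=u^2$ on $[-1,3/2]$. Then $\beta(u)\ge\min\{u^2,1\}$. Choose $\psi\ge0$ with
$$J=[-\tfrac12,-\tfrac1{16}],\qquad\psi(-\tfrac14)=G(\tfrac14),\qquad\psi'(-\tfrac14)=8.$$
This is compatible with $\psi'\ge-2$, since $G(1/4)<1/4<2\cdot\frac3{16}$. Set
$$\varepsilon=(40n)^{-2},\qquad R=1+4\log(40n).$$

For $u<0$ we have $\beta'\le0<G(\beta)$, so $\sigma<0$. For $0<u\le3/2$ we have $\sigma\ge2u-u^2>0$. For $u\ge3/2$ we have $G(\beta)<0$, so again $\sigma>0$. By Lemma 3.3, the operator has a butterfly loop.

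Write $z=-x$. The set $\{z\ge0\}$ is forward invariant by (12) and contains the axis, so it contains every cycle. In this set,
$$\begin{aligned}\dot z&=G(z)-\theta(u-R)\psi(-z)&&\text{on ascents},\\ \dot z&\ge4\beta(u)-5z&&\text{on descents}.\end{aligned}\tag{14}$$

*The test is passed.* By (13), it suffices to show that a closed orbit with at most $n$ peaks cannot meet $Z$. Suppose that it does.

The region $S=\{u\ge1,\ 0\le z\le1/2\}$ contains $Z$ and is disjoint from the axis. On its side $z=1/2$, both ascents and descents have $\dot z>0$. The orbit must therefore enter $S$ at $u=1$ and travel within $S$ to $u=R$.

Until it first reaches $u=R$, (14) gives $\dot z\ge z/2$. This passage takes time at least $R-1$, so at the entry point
$$z\le\tfrac12e^{-(R-1)/2}<\varepsilon.$$
In $Z$, however, $z\ge1/16>2\varepsilon$. By periodicity, there is a time interval shorter than one period during which $z$ passes from $2\varepsilon$ to $\varepsilon$ and stays in $[\varepsilon,2\varepsilon]$.

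In this band, $z$ increases on ascents. On descents, $\dot z\ge4\beta-10\varepsilon$. Hence $z$ can decrease only where $u^2<5\varepsilon/2$, and at speed at most $10\varepsilon$. Each descent spends time at most $\sqrt{10\varepsilon}$ in that range of $u$. The total decrease is therefore at most
$$n\cdot10\varepsilon\sqrt{10\varepsilon}=\frac{\sqrt{10}}4\,\varepsilon<\varepsilon,$$
a contradiction.

*An unstable cycle.* Let $z_+(u)$ be the ascending branch with $z_+(R+1)=1/4$. It is constant for $u\ge R+1$, where it gains exponent at rate $G'(1/4)+8\ge7$.

Ascending branches cannot cross $z=0$, and cross $z=1/2$ only with $z$ increasing. Hence $0<z_+<1/2$. We have $|z_+'|\le(1+A)z_+$ everywhere and $z_+'\ge z_+/2$ on $[0,R]$, so
$$e^{-CR}\le z_+(0)\le\tfrac12e^{-R/2}\le\tfrac12e^{-5}.$$

Ascend along $z_+$ from $u=0$ to $u=R+1+D$, where $D\ge1$, and then descend to $u=0$. By (14), the descent reaches $z>1/2$ within time $1$ and remains there while $u\ge1$. Since $\dot z\ge-5z$, it arrives at $u=0$ with
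$$\tfrac12e^{-5}\le z\le M_0.$$
A rest at $u=0$ satisfies $\dot z=-2z$, and so returns $z$ to $z_+(0)$ within time $CR$. The resulting cycle has
$$E\ge-3(R+1)+7D-5(R+1+D)-A-CR\ge2D-CR.$$
Thus $E>0$ for some $D=O(R)$. The amplitude is $O(\log n)$, and Lemma 4.1 applies. ∎

### C. The certified amplitude

Let $\ell_n$ be the supremum of all $\ell\ge0$ such that every operator in $\mathcal D_M$ passing the $n$-peak test accommodates every periodic input of amplitude at most $\ell$. Define $\ell_n^\circ$ in the same way for operators without butterfly loops. Since $\mathcal D_{M_0}\subset\mathcal D_M$ for $M\ge M_0$, Propositions 3.2, 3.5, 4.2 and 4.3 give our main result.

**Theorem 4.4.** *Let $M\ge M_0$ and $0<\lambda<1$. There are $c,C,n_0>0$, depending only on $M,\lambda$, such that for all $n\ge n_0$,*
$$cn\le\ell_n^\circ\le Cn,\qquad c\log n\le\ell_n\le C\log n.$$

## V. CONCLUSIONS

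Accommodation for simple periodic inputs does not by itself extend to general periodic inputs, and no fixed number of additional peaks repairs this. In $\mathcal D_M$ with $M\ge M_0$ and a fixed test rate $\lambda\in(0,1)$, certifying all inputs up to a large amplitude $\ell$ requires $\Theta(\ell)$ peaks without butterfly loops and $e^{\Theta(\ell)}$ peaks when they are allowed. A single sign change of $\sigma$ can produce the exponential order. These are worst-case statements, and we have not determined the best constants or their dependence on $M$ and $\lambda$.
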